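# On the Limits of Approximating Nonoverlapping Multivariate Marginal Bounds with a Solver for the Deterministic Problem

Claude

*Autonomous unpublished manuscript*

Consider a 0-1 maximization problem whose $N$ objective coefficients are random, nonnegative, and partitioned into subsets with explicitly listed discrete marginals. Doan and Natarajan (2012) characterized the tight upper bound on the expected optimal value. They also gave a reduced formulation that needs only a solver for the deterministic problem. We determine how far this formulation can be improved. Its worst-case ratio to the tight bound is $\sqrt N$, attained whenever $N$ is a square. Among polynomial-time algorithms that access the feasible set only through the solver, the threshold is $\sqrt{N/\log N}$: a deterministic algorithm attains this order, and no randomized algorithm attains a smaller one. More generally, with polynomially many scenarios and $170\log_2N\le\rho\le\sqrt N/4$, ratio $\rho$ takes $2^{\Theta(N/\rho^2)}$ solver calls, up to polynomial factors. We also construct explicitly described, polynomially solvable problems for which no polynomial-time algorithm has ratio $N^{1/4-\epsilon}$ unless $\mathrm P=\mathrm{NP}$, or $N^{1/3-\epsilon}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For subset selection, the worst-case ratio of the reduced formulation is exactly $4/3$.

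*Subject classifications:* probability bounds; integer programming; computational complexity.

## 1. Introduction

An analyst who studies a combinatorial optimization problem under uncertainty often has a reliable solver for the deterministic problem, but data on only separate groups of coefficients. In a large project, for example, each contractor may record the joint delays of its own activities, while nobody records the dependence between contractors. The largest expected optimal value consistent with these records is a natural measure of risk. This paper asks how well it can be estimated with the solver at hand.

Write the deterministic problem as
$$Z(\mathbf c)=\max\{\mathbf c'\mathbf x:\mathbf x\in\mathcal X\},\qquad \varnothing\ne\mathcal X\subseteq\{0,1\}^N.\tag{1}$$
For univariate marginals, the formula of Meilijson and Nadas (1979) and the ellipsoid method give the tight bound with polynomially many solver calls. Doan and Natarajan (2012) extended the formula to nonoverlapping multivariate marginals. Their exact formulation replaces (1) by a multiple-choice integer program. Their reduced formulation keeps (1), but can overestimate: in their subset selection example, it gives $17$ against a tight bound of $50/3$.

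Later work has concentrated on exact computation and additive error. Padmanabhan et al. (2021) found tractable cases with moment information on the subsets. Chen et al. (2022) proved NP-hardness for univariate marginals and general polytopes. The tight bound is a multimarginal optimal transport problem, for which Altschuler and Boix-Adserà (2021) developed hardness reductions. Augustino et al. (2026) proved query lower bounds for transport problems with unstructured costs. These results do not determine the ratio that a solver for (1) can deliver.

The closest results concern other objectives. Brieden et al. (2001) established a threshold of order $\sqrt{N/\log N}$ for the Euclidean diameter of a convex body given by an oracle. Bruggmann and Zenklusen (2019) showed that monotone submodular maximization with polynomially many solver calls loses a factor $\Omega(\sqrt N\log\log N/\log N)$. Our query lower bound adapts and sharpens their construction. The main new steps are a matching algorithm for all partitions and all nonnegative discrete marginals, and the passage from solver access to explicit instances.

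### 1.1. Problem Description

Let $\mathcal N_1,\dots,\mathcal N_R$ partition $\{1,\dots,N\}$, with $N_r=|\mathcal N_r|$. A subscript $r$ denotes restriction to $\mathcal N_r$, and $\mathcal X_r=\{\mathbf x_r:\mathbf x\in\mathcal X\}$.

**Assumption.** *The marginal $P_r$ of $\tilde{\mathbf c}_r$ is a list of nonnegative rational scenarios $\mathbf c_{rk}$ with rational probabilities $p_{rk}>0$, for $k=1,\dots,K_r$.*

Put $K=\sum_rK_r$, and let $L\ge\max(N,K)$ be the encoding length of these data. Let $\mathcal P$ be the set of joint distributions with these marginals. The tight bound and the reduced bound are
$$Z^*=\max_{P\in\mathcal P}\mathbb E_P[Z(\tilde{\mathbf c})],\qquad
Z_u^*=\min_{\mathbf d}\Big(Z(\mathbf d)+\sum_r\mathbb E_{P_r}\Big[\max_{\mathbf x_r\in\mathcal X_r}(\tilde{\mathbf c}_r-\mathbf d_r)'\mathbf x_r\Big]\Big).$$

A *solver* returns an optimal solution of (1) for any rational $\mathbf c$, with entries of either sign. A *solver-based algorithm* reads the marginals, but accesses $\mathcal X$ only through solver calls, each counted as one step. It must work for every $\mathcal X$ and every solver. Calls can be used to fix variables and to separate over the convex hull of $\mathcal X$. In particular, $Z_u^*$ is computable in polynomial time in this model (Grötschel et al. 1988).

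An algorithm has *ratio* $\rho$ if it returns $U$ with $Z^*\le U\le\rho Z^*$. A randomized algorithm must do so with probability at least $2/3$. Our results are as follows.

(a) In §2, we prove the sharp inequality $Z_u^*\le\sqrt N Z^*$. For subset selection, the sharp factor is $4/3$.

(b) In §3, we show that a solver-based algorithm with ratio $\rho\le\sqrt N/4$ needs $2^{\Omega(N/\rho^2)}/O(\rho)$ calls. We then prove hardness within polynomial factors for specially constructed, polynomially solvable problems.

(c) In §4, we give a deterministic algorithm that matches the query bound when $K$ is polynomial and $\rho\ge170\log_2N$. For every $K$, it achieves ratio $O(\sqrt{N/\log N})$ in polynomial time.

## 2. The Ratio of the Reduced Formulation

The linear programming dual in the proof of Theorem 3 of Doan and Natarajan (2012) can be written as
$$Z_u^*=\max\sum_r\mathbb E[\tilde{\mathbf c}_r'\tilde{\mathbf v}_r].\tag{2}$$
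The maximum is over a random $\tilde{\mathbf x}\in\mathcal X$ and random pairs $(\tilde{\mathbf c}_r,\tilde{\mathbf v}_r)$ with $\tilde{\mathbf c}_r\sim P_r$, $\tilde{\mathbf v}_r\in\mathcal X_r$, and $\mathbb E\tilde{\mathbf v}_r=\mathbb E\tilde{\mathbf x}_r$.

The following instances are used here and in §3.

**Example 1.** Take $R$ subsets of size $q$, with variables $x_{ra}$ for $a\in\mathbb Z_q$. Let each $P_r$ be uniform on the $q$ unit vectors. For a word $w\in\mathbb Z_q^R$, let $\mathbf x^w$ have ones exactly at the positions $(r,w_r)$. The *shift* $w+a$ adds $a$ to every letter of $w$.

Given an integer $1\le D\le R$ and a set $W$ of words, let $\mathcal X(D,W)$ consist of the binary vectors that either are nonzero in at most $D$ subsets, or satisfy $\mathbf x\le\mathbf x^{w+a}$ for some $w\in W$ and $a\in\mathbb Z_q$. Then
$$Z^*=D\ \text{ if }W=\varnothing,\qquad Z^*=R\ \text{ if }W\ne\varnothing.\tag{3}$$
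In the first case, every realization has value $D$. In the second, no realization has value above $R$. The vector $\tilde{\mathbf c}=\mathbf x^{w+\tilde a}$, with $w\in W$ and $\tilde a$ uniform, has the required marginals and value $R$.

**Theorem 1.** *Under the Assumption, $Z_u^*\le\sqrt N Z^*$. For every square $N$, equality holds on an instance with $Z^*>0$.*

**Proof.**

Step 1. **The inequality.** Take an optimal solution of (2), and put $V_r=\mathbb E[\tilde{\mathbf c}_r'\tilde{\mathbf v}_r]$. Every vector in $\mathcal X_r$ extends to a feasible solution, so nonnegativity gives $V_r\le Z^*$.

Next, draw $\tilde{\mathbf x}$. For each $r$, choose $i\in\mathcal N_r$ uniformly and independently, and draw $(\tilde{\mathbf c}_r,\tilde{\mathbf v}_r)$ from its distribution conditional on $\tilde v_i$ taking the observed value of $\tilde x_i$. The binary variables $\tilde v_i$ and $\tilde x_i$ have the same distribution, so the marginal $P_r$ is preserved. Counting only the chosen coordinates gives $Z^*\ge\mathbb E[\tilde{\mathbf c}'\tilde{\mathbf x}]\ge\sum_rV_r/N_r$. By the Cauchy–Schwarz inequality,
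$$(Z_u^*)^2\le\Big(\sum_rV_r/N_r\Big)\Big(\sum_rN_rV_r\Big)\le N(Z^*)^2.$$

Step 2. **Equality.** In Example 1, take $R=q$, $D=1$, and $W=\varnothing$, so that $Z^*=1$. Let $\tilde{\mathbf x}$ be the indicator of a uniformly chosen subset $\mathcal N_r$, and let $\tilde{\mathbf v}_r=\tilde{\mathbf c}_r$. This is feasible in (2) and has value $q=\sqrt N$. □

### 2.1. Application to Subset Selection

The example of Doan and Natarajan has ratio $51/50$. The next proposition gives the worst case for their selection problem. The same constant arises in rounding for budgeted allocation (Chakrabarty and Goel 2010).

**Proposition 1.** *For selecting at most $M$ items with nonnegative weights, $Z_u^*\le\frac43Z^*$ for every partition. Equality is attained with $N=3$ and $M=2$.*

**Proof.** Consider tuples of distributions, one for each $r$, on pairs $(\mathbf c_{rk},\mathbf v_r)$ with $\mathbf v_r\in\mathcal X_r$. Require only that the expected total number of selected items be at most $M$. These tuples form a product of simplices cut by one inequality. Each vertex lies on a vertex or an edge of the product. Hence, at a vertex, one distribution has at most two atoms and all the others are point masses.

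An optimal solution of (2) is a convex combination of these vertices. The same combination of their product distributions has the prescribed marginals. It therefore suffices to prove $\mathbb E[Z(\tilde{\mathbf c})]\ge\frac34\mathbb E[\tilde{\mathbf c}'\tilde{\mathbf v}]$ at a vertex.

For $\theta\ge0$, let $n_\theta$ count the selected items of weight above $\theta$. Then
$$\tilde{\mathbf c}'\tilde{\mathbf v}=\int_0^\infty n_\theta\,d\theta,\qquad Z(\tilde{\mathbf c})\ge\int_0^\infty\min(M,n_\theta)\,d\theta.$$
The variable $n_\theta$ has mean $\mu\le M$ and takes at most two values, which differ by at most $M$. If the larger has probability $p$, it is at most $\mu+(1-p)M$. Thus
$$\mathbb E[n_\theta-M]^+\le p[\mu-pM]^+\le p(1-p)\mu\le\mu/4.$$
Integration proves the inequality.

For equality, let $\tilde c_1=1$, and let $(\tilde c_2,\tilde c_3)$ be $(0,0)$ or $(1,1)$ with equal probability. Then $Z^*=3/2$. The choice $\tilde{\mathbf v}=\tilde{\mathbf c}$ has mean $(1,\frac12,\frac12)\in\operatorname{conv}\mathcal X$ and value $2$ in (2). □

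## 3. Lower Bounds

Bruggmann and Zenklusen (2019) hide a random transversal among feasible sets that meet few subsets of a partition. Example 1 follows this idea, with shifts added to fix the marginals. Taking $R$ larger than $q$ will give the sharp order. We first record when a hidden word can affect the solver.

**Lemma 1.** *In Example 1, fix $\mathbf c\in\mathbb R^N$. Put $S_r=\sum_ac_{ra}^+$ and $y_{ra}=c_{ra}^+/S_r$, with $0/0=0$. The optimum over $\mathcal X(D,\varnothing)$ is the sum of the $D$ largest $S_r$. If a binary $\mathbf x\le\mathbf x^w$ has a larger value, then $\sum_ry_{r,w_r}>D$.*

**Proof.** The first assertion is immediate. That optimum also equals
$$\max\Big\{\sum_rS_r\lambda_r:\ 0\le\lambda_r\le1,\ \sum_r\lambda_r\le D\Big\}.$$
Since $\mathbf c'\mathbf x\le\sum_rS_ry_{r,w_r}$, the choice $\lambda_r=y_{r,w_r}$ must be infeasible. □

**Theorem 2.** *Let $1\le\rho\le\sqrt N/4$. Every randomized solver-based algorithm with ratio $\rho$ makes at least*
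$$\frac1{12\rho}\exp\Big(\frac13\Big\lfloor\frac N{16\rho^2}\Big\rfloor\Big)$$
*calls in the worst case, even on instances with $N$ variables, 0-1 scenarios, and $K=N$.*

**Proof.** Put $q=2\lfloor\rho\rfloor+2$, so that $2\rho<q\le4\rho$. Let $n=\lfloor N/q^2\rfloor$, $R=nq$, and $D=2n$. Use Example 1. Any remaining variables are unconstrained singleton subsets with coefficient zero, and they play no role.

Suppose the algorithm makes at most $Q$ calls. Fix a solver for $\mathcal X(D,\varnothing)$. For a uniformly random word $w$, use a solver for $\mathcal X(D,\{w\})$ that gives the same answer whenever that answer remains optimal.

Fix the algorithm's random choices and consider its run on $\mathcal X(D,\varnothing)$. Its queries do not depend on $w$. For each query and each $a$, the variables $y_{r,w_r+a}$ are independent, lie in $[0,1]$, and have total mean at most $n$. By the Chernoff bound, their sum exceeds $2n$ with probability at most $e^{-n/3}$. By Lemma 1, the runs on the two feasible sets differ with probability at most $Qqe^{-n/3}$.

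By (3), a correct output is at most $2n\rho<R$ in the first run and at least $R$ in the second. Each run is correct with probability at least $2/3$, so $Qqe^{-n/3}\ge1/3$. □

Nonnegativity cannot be dropped from the Assumption. Take $q=4$ above, replace $\mathcal X$ by $\{\mathbf0\}\cup(\mathcal X\times\{1\})$, and give the new variable the coefficient $-D$. The two tight bounds become $0$ and $R-D$, so every finite ratio requires $2^{\Omega(N)}$ calls.

### 3.1. Application to Explicitly Described Problems

Theorem 2 does not constrain an algorithm that reads a description of $\mathcal X$. Call a class of described feasible sets *tractable* if one deterministic algorithm solves (1) on the class in time polynomial in the lengths of the description and of $\mathbf c$.

**Theorem 3.** *Fix $\epsilon>0$. The following hold even when every marginal is uniform on unit vectors.*

(i) *There is a tractable class on which no deterministic polynomial-time algorithm has ratio $N^{1/4-\epsilon}$, unless $\mathrm P=\mathrm{NP}$.*

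(ii) *There is a tractable class on which no randomized polynomial-time algorithm has ratio $N^{1/3-\epsilon}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Membership in this class is promised, and we do not claim that it can be tested efficiently.*

The idea of turning a query lower bound into computational hardness by list decoding is taken from Dobzinski and Vondrák (2012). Part (ii) uses the codes of Parvaresh and Vardy (2005), analyzed as in Guruswami et al. (2009).

**Proof.** Let $\Phi$ be a Boolean formula in $n$ variables, padded so that $n$ is large. Fix a large integer $\kappa$, and choose a prime $q\in[n^\kappa,2n^\kappa]$. Identify a truth assignment with the polynomial $f\in\mathbb F_q[Y]$ of degree less than $n$ that has the assignment as its coefficient vector.

Step 1. **A list decoder gives a solver.** Suppose an encoding $f\mapsto C(f)\in\mathbb F_q^R$ is computable in polynomial time. Suppose also that, given any word, we can list in deterministic polynomial time all $f$ for which $C(f)$ agrees with it in more than $A$ positions. Put
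$$D=A(1+\lceil\log_2q\rceil),\qquad W=\{C(f):f\text{ satisfies }\Phi\}.$$
In both applications below, $D\le R$. The set $\mathcal X(D,W)$ is described by $\Phi$ and the code.

Given $\mathbf c$, sort the numbers $y_{ra}$ of Lemma 1 within each subset. Let $v^i$ be the word whose $r$th letter indexes the $i$th largest of them, so that $y_{r,v^i_r}\le1/i$. Write $\operatorname{agr}$ for the number of agreeing positions. If a vector below $\mathbf x^{w+a}$ beats the optimum over $\mathcal X(D,\varnothing)$, Lemma 1 gives
$$\sum_{i=1}^q\frac{\operatorname{agr}(w+a,v^i)}i>D\ge A\sum_{i=1}^q\frac1i.$$
Hence $\operatorname{agr}(w,v^i-a)>A$ for some $i$.

Decode all $q^2$ words $v^i-a$, and keep the listed assignments that satisfy $\Phi$. Compare the best vectors below the shifts of their codewords with the optimum over $\mathcal X(D,\varnothing)$. This solves (1) exactly in polynomial time. By (3), however, any ratio below $R/D$ decides whether $\Phi$ is satisfiable.

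Step 2. **Proof of (i).** Take the Reed–Solomon code $C(f)=(f(a))_{a\in\mathbb F_q}$. The algorithm of Guruswami and Sudan (1999) lists all polynomials of degree less than $n$ with more than $\sqrt{nq}$ agreements, in deterministic time polynomial in $q$. Thus $R=q$, $N=q^2$, and $A=\lceil\sqrt{nq}\rceil$. We obtain
$$R/D\ge N^{1/4-1/(4\kappa)-o(1)},$$
which suffices for large $\kappa$.

Step 3. **An inner code for (ii).** Put $s=2\kappa+2$, so that $n^s\ge q^2$. Call $\psi:\mathbb F_q^s\to\mathbb F_q^q$ *good* if, for every word $v$, fewer than $q$ points $z$ satisfy $\operatorname{agr}(\psi(z),v)\ge n$. A uniformly random $\psi$ has a table of polynomial size. It fails to be good with probability at most
$$q^q\,q^{sq}\Big(\binom qnq^{-n}\Big)^q\le\big(q^{s+1}/n!\big)^q=o(1).$$

Step 4. **Proof of (ii).** Compute an irreducible $\Lambda\in\mathbb F_q[Y]$ of degree $n$ (Shoup 1990). Define
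$$f_i=f^{\,n^i}\bmod\Lambda,\qquad z_f(a)=(f_0(a),\dots,f_{s-1}(a)),\qquad C(f)=\big(\psi(z_f(a))\big)_{a\in\mathbb F_q}.$$
Here $R=q^2$ and $N=q^3$. We show that Step 1 applies with $A=(sn^2+n)q$ whenever $\psi$ is good.

Split a given word into its $q$ segments of length $q$. Let $T$ contain every $z$ for which $\psi(z)$ has at least $n$ agreements with some segment. Then $|T|<q^2\le n^s$. Linear algebra gives a nonzero polynomial $\Gamma$ in $s$ variables, of degree less than $n$ in each, that vanishes on $T$.

If $C(f)$ has more than $A$ agreements, then $z_f(a)\in T$ for more than $sn^2$ values of $a$. The polynomial $\Gamma(f_0,\dots,f_{s-1})$ has degree less than $sn^2$, so it is zero. Consequently, in the field $\mathbb F_q[Y]/(\Lambda)$, the element $f$ is a root of
$$\Gamma(X,X^n,\dots,X^{n^{s-1}}).$$
This polynomial has degree less than $n^s$. It is nonzero because distinct monomials of $\Gamma$ receive distinct exponents. Its roots can be found deterministically in time polynomial in $q$ and $n^s$ (Berlekamp 1970), which gives the decoder.

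The instances with good $\psi$ therefore form a tractable class, and
$$R/D\ge N^{1/3-2/(3\kappa)-o(1)}.$$
For large $\kappa$, an algorithm as in (ii), run with a time limit on a random $\psi$, decides satisfiability with success probability at least $2/3-o(1)$. □

## 4. A Matching Algorithm

**Theorem 4.** *Under the Assumption, for every integer $1\le\alpha\le\sqrt N$, a deterministic solver-based algorithm finds a number $U$ and a distribution $P\in\mathcal P$ such that*
$$Z^*\le U\le170\,\alpha\,\mathbb E_P[Z(\tilde{\mathbf c})]\le170\,\alpha Z^*.$$
*It runs in time $2^{O(N/\alpha^2)}(K+1)^{\lceil N/\alpha^3\rceil}\operatorname{poly}(L)$ and returns $P$ as a mixture of product distributions.*

We use the packing form of the transport problem, which also appears in Augustino et al. (2026). A *selection* $\sigma$ chooses $\sigma_r\in\{0,1,\dots,K_r\}$ for each $r$, where $\mathbf c_{r0}=\mathbf0$. Its value is $z(\sigma)=Z(\mathbf c_{1\sigma_1},\dots,\mathbf c_{R\sigma_R})$. Values are subadditive: if the nonzero entries of $\sigma$ are split into groups, then $z(\sigma)$ is at most the sum of the values of the groups. We have
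$$Z^*=\max\Big\{\sum_\sigma z(\sigma)\pi_\sigma:\ \pi\ge0,\ \sum_\sigma\pi_\sigma\le1,\ \sum_{\sigma:\sigma_r=k}\pi_\sigma\le p_{rk}\ \ \forall r,\ k\ge1\Big\}.\tag{4}$$
Indeed, every member of $\mathcal P$ is feasible. Conversely, given a feasible $\pi$, put the missing mass on the zero selection. Then replace each zero entry by an independent scenario, drawn in proportion to the unused probabilities of its subset. The result lies in $\mathcal P$, and its value is no smaller, by nonnegativity.

Set $u_{r0}=0$, and call $u(\sigma)=\sum_ru_{r\sigma_r}$ the *price* of $\sigma$. The dual of (4) is
$$Z^*=\min\Big\{\tau+\sum_{r}\sum_{k\ge 1}p_{rk}u_{rk}:\ \tau,\mathbf u\ge0,\ \ z(\sigma)\le\tau+u(\sigma)\ \ \forall\sigma\Big\}.\tag{5}$$

We will separate approximately over (5). The first tool replaces the scenarios of a subset by a few representatives. It is a standard discrete form of the design theorem of Kiefer and Wolfowitz (1960); see Bhaskara et al. (2023) for the exchange method.

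**Lemma 2.** *Given finitely many rational vectors $\mathbf a_k\in\mathbb R^n$ and rationals $m_k>0$, one can find in polynomial time a multiset $J$ of at most $2n$ indices such that*
$$\frac{(\mathbf a_k'\mathbf x)^2}{m_k}\le2\sum_{j\in J}\frac{(\mathbf a_j'\mathbf x)^2}{m_j}\qquad\text{for all }k\text{ and }\mathbf x.$$

**Proof.** By working in their span, we may assume that the vectors span $\mathbb R^n$ and that $n\ge1$. Start with two copies of a basis. Put $\mathbf B=\sum_{j\in J}\mathbf a_j\mathbf a_j'/m_j$ and $\ell_k=\mathbf a_k'\mathbf B^{-1}\mathbf a_k/m_k$. If all $\ell_k\le2$, the claim follows from the Cauchy–Schwarz inequality.

Otherwise, add an index with $\ell_k>2$. This multiplies $\det\mathbf B$ by $1+\ell_k>3$. The recomputed $\ell_j$ of the $2n+1$ members sum to $n$, so one of them is below $1/2$. Deleting that member multiplies the determinant by $1-\ell_j>1/2$. All determinants that occur are positive rationals of polynomial encoding length, so there are polynomially many exchanges. □

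Sampling one representative in each subset is not enough, because the valuable representatives may be rare. We therefore hash the subsets into buckets, sample several times in each bucket, and enumerate which sample to keep. Lemma 2 controls second moments, which lets us use fewer buckets for rarer events and keeps the enumeration small.

**Proposition 2.** *Given rational $(\tau,\mathbf u)\ge0$, one can generate a list of at most*
$$(K+1)^{\lceil N/\alpha^3\rceil}+2^{O(N/\alpha^2)}\operatorname{poly}(N)$$
*selections, in polynomial time per selection, with the following property. If $z(\sigma)\le\tau+u(\sigma)$ for every listed $\sigma$, then $85\alpha(\tau,\mathbf u)$ is feasible in (5).*

**Proof.** Put $t=N/\alpha^2\ge1$ and $h=\lceil t/\alpha\rceil$. Begin by listing all selections with at most $h$ nonzero entries. There are at most $(K+1)^h$ of them. If $\tau=0$, they suffice by subadditivity. Otherwise, scale the scenarios and prices so that $\tau=1$.

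Step 1. **Choose representatives.** Put $m_{rk}=N_r+Nu_{rk}$, and call scenario $(r,k)$ *light* if $m_{rk}\le\alpha^2$. A light scenario has price at most $1/t$. Apply Lemma 2 to the light scenarios of subset $r$, obtaining a multiset $J_r$, which may be empty.

Let $\Omega$ be a uniform probability space whose size is a power of two in $[2\alpha^2,4\alpha^2)$. Give each member $k$ of $J_r$ its own $\lfloor|\Omega|/(2m_{rk})\rfloor$ points of $\Omega$. These points have total probability between $1/(4m_{rk})$ and $1/(2m_{rk})$. There are enough points because $|J_r|\le2N_r$ and $m_{rk}\ge N_r$.

Let $g_r$ map these points to $k$ and all unused points to $0$. Using $u_{rk}/m_{rk}\le1/N$ and Lemma 2, we obtain, for uniform $\theta\in\Omega$,
$$u_{r,g_r(\theta)}\le1/t,\qquad\mathbb E[u_{r,g_r(\theta)}]\le N_r/N,\tag{6}$$
$$(\mathbf c_{rk}'\mathbf x_r)^2\le8m_{rk}\,\mathbb E\big[(\mathbf c_{r,g_r(\theta)}'\mathbf x_r)^2\big]\quad\text{for all light }(r,k)\text{ and all }\mathbf x_r.\tag{7}$$

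Step 2. **Complete the list.** For each integer $0\le j\le\log_2\alpha$, put $s=3^j$. Let $b$ be the least number in $\{1,2,4,\dots\}$ with $b\ge3t(3/4)^j$.

Take pairwise independent uniform variables $\theta_{r\ell}\in\Omega$, for $1\le r\le R$ and $1\le\ell\le s$. Independently of them, take pairwise independent uniform *buckets* $\xi_r\in\{1,\dots,b\}$. Random affine functions over binary fields, truncated to the required number of bits, realize these variables on a sample space of size $\operatorname{poly}(N)$.

For every sample point and every map $\varphi:\{1,\dots,b\}\to\{0,\dots,s\}$, list the selection
$$\sigma_r=\begin{cases}g_r(\theta_{r,\varphi(\xi_r)}),&\varphi(\xi_r)\ne0,\\0,&\varphi(\xi_r)=0.\end{cases}$$
There are $(s+1)^b\le4^{(j+1)b}$ maps. If $b=1$, this is at most $4\alpha^2$. Otherwise $b<6t(3/4)^j$, and the number is $2^{O(t)}$ because $(j+1)(3/4)^j$ is bounded. The list thus has the claimed size. From now on, assume that all its inequalities hold.

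Step 3. **Bound the contribution of rare events.** Fix $\mathbf x\in\mathcal X$, and put $Y_r(\theta)=\mathbf c_{r,g_r(\theta)}'\mathbf x_r\ge0$. Averaging the inequalities with $j=0$ and $\varphi\equiv1$, and using (6), gives
$$\sum_r\mathbb E[Y_r]\le2.\tag{8}$$
Now fix $j$ as in Step 2. We claim that if sets $H_r\subseteq\Omega$ have probabilities $\eta_r\le4^{-j-1}$ with $\sum_r\eta_r\le3t\,4^{-j-1}$, then
$$\sum_r\mathbb E[Y_r\mathbf1_{H_r}]\le4\cdot3^{-j}.\tag{9}$$
The hypotheses imply $s\eta_r\le1/4$ and $s\sum_r\eta_r\le\min(3t/4,\,b/4)$.

Call $(r,\ell)$ a *hit* in bucket $\xi_r$ if $\theta_{r\ell}\in H_r$. At each sample point, let $\varphi$ take the value $\ell$ on a bucket whose only hit is $(r,\ell)$, and the value $0$ on all other buckets. This defines a random listed selection $\sigma$.

Conditional on $\theta_{r\ell}$, the expected number of other hits in bucket $\xi_r$ is at most
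$$s\eta_r+\frac sb\sum_{r'}\eta_{r'}\le\frac12.$$
A hit is therefore alone with conditional probability at least $1/2$, and in that case it contributes $Y_r(\theta_{r\ell})$ to the value at $\mathbf x$. Hence
$$\mathbb E[z(\sigma)]\ge\frac s2\sum_r\mathbb E[Y_r\mathbf1_{H_r}].$$
Charging the price of each used bucket to its hit gives
$$u(\sigma)\le\sum_{r,\ell}\mathbf1\{\theta_{r\ell}\in H_r\}\Big(\frac1t+\sum_{r'\ne r}\mathbf1\{\xi_{r'}=\xi_r\}\,u_{r',g_{r'}(\theta_{r'\ell})}\Big).$$
By pairwise independence and (6),
$$\mathbb E[u(\sigma)]\le s\sum_r\eta_r\Big(\frac1t+\frac1b\Big)\le1.$$
The listed inequalities now give $\mathbb E[z(\sigma)]\le2$, which proves (9).

Step 4. **Bound selections of price at most 2.** Let $\sigma$ be any selection with $u(\sigma)\le2$, and apply Step 3 to a solution $\mathbf x$ attaining $z(\sigma)$. We have
$$\sum_{r:\sigma_r\ne0}m_{r\sigma_r}\le3N.$$
Thus at most $3t$ nonzero entries are not light. They can be split into at most $3\alpha$ groups of at most $h$ entries. Each group is listed, so together they contribute at most $3\alpha+2\le5\alpha$.

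For a light entry, put $\beta_r=\sqrt{m_{r\sigma_r}}/\alpha$ and $\nu_r=(\mathbb E[Y_r^2])^{1/2}$. By (7), it contributes at most $\sqrt8\,\alpha\beta_r\nu_r$. Define $G_r=\beta_rY_r/\nu_r$ for light entries with $\nu_r>0$, and $G_r=0$ for all other $r$. Then
$$\mathbb E[G_r^2]\le1,\qquad\sum_r\mathbb E[G_r^2]\le3t,\qquad G_r\le\sqrt{|\Omega|}<2\alpha.$$
By Markov's inequality, the sets $H_{rj}=\{G_r>2^{j+1}\}$ satisfy the hypotheses of (9). They are empty for $j>\log_2\alpha$. Since $G_r\le2+\sum_{j\ge0}2^{j+1}\mathbf1_{H_{rj}}$, inequalities (8) and (9) yield
$$\sum_{\text{light entries}}\beta_r\nu_r=\sum_r\mathbb E[G_rY_r]\le4+8\sum_{j\ge0}(2/3)^j=28.$$
Therefore $z(\sigma)\le5\alpha+28\sqrt8\,\alpha\le85\alpha$.

Step 5. **Bound arbitrary selections.** A single entry of price $v>1$ is listed, so its value is at most $1+v\le2v$. Let the remaining entries have total price $v_0$. Pack them successively into groups, closing a group as soon as its price exceeds $1$. This produces at most $1+v_0$ groups, each of price at most $2$. Step 4 and subadditivity give $z(\sigma)\le85\alpha(1+u(\sigma))$. □

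It remains to use approximate separation in the ellipsoid method, in the manner of Carr and Vempala (2002).

**Proof of Theorem 4.** Let $\sigma^{rk}$ select only scenario $(r,k)$, and put $\zeta_0=\max_{r,k}p_{rk}z(\sigma^{rk})$. A single such selection gives a solution of (4) with value $\zeta_0$. The point $\tau=0$, $u_{rk}=z(\sigma^{rk})$ is feasible in (5), so $Z^*\le K\zeta_0$. If $\zeta_0=0$, return $U=0$ and the product distribution.

Otherwise, for $\zeta=2\zeta_0,4\zeta_0,\dots$, consider the constraints of (5) together with $\tau+\sum p_{rk}u_{rk}\le\zeta$. The ellipsoid method decides emptiness of a rational polyhedron with polynomially many separation queries, given a polynomial bound on the encoding length of its inequalities (Grötschel et al. 1988). At each trial point, we test nonnegativity, the objective constraint, and the inequalities listed in Proposition 2. We return a violated inequality if there is one, and stop if there is none.

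If the method declares emptiness, the returned inequalities have no common solution, since the run is also valid for the polyhedron they define. By duality, (4) restricted to the polynomially many returned selections has value above $\zeta$. Solve this restricted program and double $\zeta$. This can happen only while $\zeta<K\zeta_0$.

When a point passes all the tests, Proposition 2 gives $Z^*\le U:=85\alpha\zeta$. At that time we hold a solution of (4) with value at least $\zeta/2$. Completing it as described after (4) gives $P$. Each of the polynomially many trial points requires one pass through the list, which gives the running time. □

**Corollary 1.** *Under the Assumption, the following hold for solver-based algorithms.*

(i) *For every fixed $\gamma>0$, a deterministic polynomial-time algorithm has ratio $\gamma\sqrt{N/\log N}$ for all sufficiently large $N$. No randomized algorithm with $\operatorname{poly}(L)$ calls has ratio $o(\sqrt{N/\log N})$.*

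(ii) *Suppose $K\le N^c$ for a fixed $c\ge1$, and $170\log_2N\le\rho\le\sqrt N/4$. For ratio $\rho$, $2^{O(N/\rho^2)}\operatorname{poly}(L)$ calls suffice, and $2^{\Omega(N/\rho^2)}/O(\rho)$ calls are necessary in the worst case.*

**Proof.** For target ratio $\rho$, apply Theorem 4 with $\alpha=\lfloor\rho/170\rfloor$. In (i), $N/\alpha^2=O(\log N)$, and $N/\alpha^3\le1$ for large $N$. In (ii), $\log(K+1)=O(\alpha)$. The lower bounds follow from Theorem 2, whose instances have $L=\operatorname{poly}(N)$. □

## 5. Conclusion

For nonnegative discrete marginals, polynomial-time solver-based algorithms can improve the worst-case ratio $\sqrt N$ of the reduced formulation by a factor of order $\sqrt{\log N}$, and by no larger order. Stronger guarantees must use more about the feasible set, the partition, or the marginals. By Theorem 3, polynomial solvability of the deterministic problem alone does not remove the polynomial loss, unless $\mathrm P=\mathrm{NP}$.

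Our hard feasible sets are specially constructed, and the results do not determine the threshold for PERT networks. For explicitly described tractable problems, a gap remains between the exponents $1/3$ and $1/2$. By Step 1 of the proof of Theorem 3, it would close if, for every $\epsilon>0$, there were efficient codes with length and alphabet size $q$ that carry $q^{\Omega(1)}$ bits and can be list decoded from $q^\epsilon$ agreements.
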